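# Global Linear Convergence and Tight Runtime Bounds for the (μ+1) ES with 1/5-Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies (ESs) with a single parent and success-based step-size control are known to converge linearly on large classes of functions. Much less is known when a population of parents, each with its own mutation strength, competes for survival. Jägersküpper and Witt bounded the time of such a (μ+1) ES for one halving of the error on the $n$-dimensional SPHERE function by $\Theta(\mu n)$, assuming polynomial $\mu$ and well-adapted initial mutation strengths.

We analyze the entire run of the same algorithm. On every smooth, strongly convex function of bounded condition number, for $\mu$ up to $e^{cn}$ and from every initial population, the error is reduced to an $\varepsilon$-fraction in $O(\mu n(1+\ln(1/\varepsilon)+\Lambda))$ steps, in expectation and with exponential tails. Here $\Lambda$ is the logarithmic error of the initial mutation strengths. The bound is tight in $\mu$, $n$, $\varepsilon$ and $\Lambda$ simultaneously. Moreover, for large subexponential $\mu$, the best expected runtime on SPHERE that any adaptation of isotropic mutations can achieve is $(1+o(1))\,\mu n\ln(1/\varepsilon)$.

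## 1 Introduction

Runtime analysis of evolution strategies began with Jägersküpper's study [9] of the (1+1) ES with 1/5-rule on SPHERE. For this algorithm, with the mutation strength updated after every step, the theory is now well developed. Akimoto, Auger and Glasmachers [1] bounded the expected time to reach any accuracy from any initial state. Morinaga et al. [13] treated strongly convex functions, and He [8] smooth nonconvex ones. Linear convergence has also been shown for strategies with recombination [6, 16]. All these algorithms keep one search point and one mutation strength.

The closest predecessor of this paper is the analysis by Jägersküpper and Witt [11] of a (μ+1) ES whose individuals inherit their own mutation strengths and success counters (see also the dissertation [10]). For $\mu=\mathrm{poly}(n)$, they obtain a lower bound of $\Omega(\mu n)$ steps for halving the distance to the optimum. Their main theorem gives a matching upper bound on SPHERE if all initial mutation strengths are optimal up to a constant factor. It also bounds the *bandwidth*, the ratio of the largest to the smallest distance in the population, by 2 during $O(\mu n)$ steps. Recently, Lengler and Ravi [12] estimated the speed of the (μ+1) ES in a model with a fixed distribution of fitness changes, hence without adaptation. We know of no proof that the algorithm of [11] converges linearly over an infinite run, or that it recovers from wrong mutation strengths.

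The obstacle is that selection acts on the statistics from which the 1/5-rule learns. In [11], Chernoff bounds are applied to the mutations on an ancestral line. Which lines survive, however, depends on the outcomes of these very mutations. A union bound does not remove the dependence. With a tiny mutation strength, a fixed line of $n$ mutations has fewer than $n/5$ successes with probability about $2^{-0.28n}$, but there are $2^n$ possible lines. We show that all lines with so few successes are too slow to survive.

This leads to the following improvements on [11], none of whose results is used in our proofs.

- The upper bound holds for every accuracy, every initial population, exponentially large $\mu$, and all strongly convex functions of bounded condition number. It also holds in expectation.
- The cost of wrong initial mutation strengths is determined up to a constant factor.
- The lower bound for arbitrary adaptation is obtained with the optimal leading constant.
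- The bandwidth on SPHERE is $1+O(\ln(\mu n)/n)$ with probability $1-O(1/n)$ at any given time after the initial adaptation.

Section 2 defines the functions and the algorithm, and Section 3 provides tools for family trees. Lower bounds are proved in Section 4. Section 5 contains the main result, Theorem 4. Its limits are discussed in Section 6.

## 2 Fitness Landscape and Algorithm

For $\kappa\ge1$, let $\mathcal F_\kappa$ consist of the differentiable $f\colon\mathbb R^n\to\mathbb R$ with minimum $f(0)=0$ and

$$|y-x|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\kappa|y-x|^2\quad\text{for all }x,y.\tag{1}$$

The class $\mathcal F_1$ contains exactly $\mathrm{SPHERE}(x)=|x|^2$. The algorithm is invariant under translations and under strictly increasing transformations of $f$. Hence (1) covers every strongly convex function with Lipschitz gradient and condition number at most $\kappa$. We use the standard consequences of (1) (see [14, Section 2.1]) that $\nabla f$ is $2\kappa$-Lipschitz and

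$$|x|^2\le f(x)\le\kappa|x|^2,\qquad 2|x|\le|\nabla f(x)|\le2\kappa|x|.\tag{2}$$

An individual $X=(x_X,\sigma_X,g_X,b_X)$ consists of a search point, a mutation strength, and counters for good and bad mutations with $g_X+b_X<n$. One step of the (μ+1) ES of [11] is as follows.

1. Select one of the $\mu$ individuals, $X=(x,\sigma,g,b)$, uniformly at random.
2. Let $y:=x+\sigma z$ with a standard Gaussian vector $z\in\mathbb R^n$.
3. If $f(y)\le f(x)$ (a *success*), increment $g$. Otherwise increment $b$.
4. If now $g+b=n$, perform an *adaptation*: halve $\sigma$ if $g<n/5$, double it otherwise, and reset both counters to 0.
5. Replace $X$ by its two *successors* $(x,\sigma,g,b)$ and $(y,\sigma,g,b)$, with the updated values.
6. Delete an individual of largest $f$-value, breaking ties uniformly.

Line 5 makes explicit that the parent keeps its updated values. This is needed for the case $\mu=1$ to be the (1+1) ES, as stated in [11].

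Let $P_t$ be the population after $t$ steps, and let $d_t$ and $D_t$ be the smallest and the largest value of $|x_X|$ in $P_t$. We assume $d_0>0$, so almost surely no search point is 0. The largest $f$-value in $P_t$ never increases. For $0<\varepsilon<1$, the runtime $T_\varepsilon$ is the first step that generates a point $y$ with $|y|\le\varepsilon d_0$. The *normalized strength* of an individual and the error of the initial strengths are

$$s_X:=\frac{n\sigma_X}{|x_X|},\qquad \Lambda:=\max_{X\in P_0}|\ln s_X|.$$

The assumption made in [11] is $\Lambda=O(1)$.

Unless stated otherwise, $f\in\mathcal F_\kappa$, $n\ge6$ and $\mu\le e^n$, and all constants depend on $\kappa$ only. An event holds *with high probability (w.h.p.)* if, for constants $c',C'>0$ and large $n$, it fails with probability at most $(\mu n)^{C'}e^{-c'n}$. Such bounds are always uniform in $f$ and in the current population. They are therefore preserved by union bounds over $\mathrm{poly}(\mu n)$ events.

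## 3 Preliminaries

We use a binary version of Witt's family trees [17]. Fix a time $t$ and $X\in P_t$, condition on the history up to time $t$, and count steps from there. The *family* of $X$ consists of $X$, its successors, their successors, and so on. The *line* of a member $Y$ is the sequence of mutations applied to its proper ancestors in the family, whether or not the path to $Y$ follows the mutant. Its length is the *depth* of $Y$. On every line, adaptations occur exactly $n$ mutations apart.

A member is *present in step* $k\ge1$ if it is one of the $\mu+1$ individuals before the deletion in that step. The root $X$ is present in step 0. In particular, members in $P_{t+k}$ are present in step $k$. An *epoch* consists of $12\mu n$ steps, and the members in $P_{t+12\mu n}$ are the *survivors* of $X$.

The first lemma controls all lines at once, however they are selected. It is a form of the additive martingale for branching random walks [3, 15]. Sums of exponential weights have been applied to evolutionary algorithms in [4, 12].

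**Lemma 1** *Give each member $Y$ a weight $w(Y)\ge0$ when it is created, with $w(X)=1$. Let $\gamma\ge-1$. Suppose that whenever a member $Y$ is selected, the conditional expectation of the total weight of its two successors is at most $(1+\gamma)w(Y)$. Then, for $R>0$, the probability that for some $k$ a member present in step $k$ has weight at least $Re^{\gamma k/\mu}$ is at most $1/R$.*

**Proof:** Let $W_k$ be the total weight of the members present in step $k$. Deletion cannot increase the total weight, and each individual is selected with probability $1/\mu$. So the conditional expectation of $W_{k+1}$ is at most $(1+\gamma/\mu)W_k$. Apply the maximal inequality to the nonnegative supermartingale $e^{-\gamma k/\mu}W_k$. □

To *cut* the weights at certain members means to give all their proper descendants weight 0. The hypothesis of Lemma 1 then needs to be checked only for the other members.

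Next we consider a single mutation. Let $\omega(U):=1/16$ for $U\ge0$ and $\omega(U):=2$ for $U<0$.

**Lemma 2** *Let $x\ne0$, $y=x+\sigma z$ and $s=n\sigma/|x|$.*

*(a) For $n\ge3$ and every isotropic random vector $\Delta$, we have $\mathsf E\,|x+\Delta|^{2-n}\le|x|^{2-n}$.*

*(b) If $s\ge1$, then $\mathsf P\{f(y)\le f(x)\}\le3\kappa s^{-1/2}$ and $\mathsf E\,(|x|/|y|)^{(n-2)/2}\le14s^{-1/4}$.*

*(c) For constants $0<s_-\le s_+$ there is a constant $p>0$ such that, for large $n$ and all $s\in[s_-,s_+]$,*

$$\mathsf P\{n\ln f(x)-n\ln f(y)\ge2s_-/\kappa\}\ge p.$$

*(d) There is an absolute constant $\eta\in(0,0.1]$ with the following property. If $G>0$ satisfies $\big||\nabla f(x)|-G\big|\le\eta G$ and $\kappa n\sigma\le\eta G$, then $U:=(f(x)-f(y))/(\sigma G)$ satisfies*

$$\mathsf E\big[1-e^{-0.01U^+}\big]\ge0.01\cdot0.395,\qquad \mathsf E\big[\omega(U)(1+e^{1.8U})\big]\le1.7 .$$

**Proof:** (a) By Newton's shell theorem, the mean of $|\cdot|^{2-n}$ over the sphere of radius $r$ around $x$ is $\max\{|x|,r\}^{2-n}$. Condition on $|\Delta|=r$.

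For the other parts, let $\xi:=-\langle\nabla f(x),z\rangle/|\nabla f(x)|$. This is a standard normal variable, whose distribution function we denote by $\Phi$. By (1),

$$\sigma|\nabla f(x)|\xi-\kappa\sigma^2|z|^2\le f(x)-f(y)\le\sigma|\nabla f(x)|\xi-\sigma^2|z|^2.\tag{3}$$

(b) Since $\mathsf E[n/|z|^2]=n/(n-2)\le2$, we have $|z|^2\ge n/\sqrt s$ except with probability $2/\sqrt s$. In that case, (2) and (3) show that a success requires $\xi\ge\sqrt s/(2\kappa)$. As $\mathsf E\xi^+<1/2$, this has probability at most $\kappa/\sqrt s$. The first bound follows.

With the standard normal variable $\xi':=-\langle x,z\rangle/|x|$,

$$|y|^2/|x|^2=1-2s\xi'/n+s^2|z|^2/n^2 .$$

Except with probability $4/\sqrt s$, both $|z|^2\ge n/\sqrt s$ and $\xi'\le\sqrt s/4$ hold. Then the ratio is at least $1+s^{3/2}/(2n)$, and Bernoulli's inequality gives $(|y|/|x|)^{(n-2)/2}\ge s^{3/2}/12$. By Cauchy–Schwarz and (a), the exceptional event contributes at most $2s^{-1/4}$ to the expectation. The total is at most $12s^{-3/2}+2s^{-1/4}$.

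(c) If $\xi\ge\kappa s_++1$ and $|z|^2\le2n$, then (2) and (3) give $f(x)-f(y)\ge2s|x|^2/n\ge2s_-f(x)/(\kappa n)$. By Chebyshev's inequality, this happens with probability at least $\Phi(-\kappa s_+-1)-2/n$.

(d) By (3), $|U-\xi|\le\eta(|\xi|+|z|^2/n)$, so $\mathsf E|U-\xi|\le2\eta$. Also $U\le2|\xi|$. Consider any sequence of instances, in any dimensions, with $\eta\to0$. Then $U$ converges in distribution to $\xi$. Both integrands are continuous away from 0, and they are uniformly integrable because $U\le2|\xi|$. It therefore suffices to verify strict inequalities for $U=\xi$. From $1-e^{-r}\ge r-r^2/2$ for $r\ge0$ we get

$$\mathsf E\big[1-e^{-0.01\xi^+}\big]\ge0.01\big(1/\sqrt{2\pi}-0.0025\big)>0.01\cdot0.396.$$

Using $e^{1.62}<5.054$ and $\Phi(-1.8)<0.036$, we get

$$\mathsf E\big[\omega(\xi)(1+e^{1.8\xi})\big]=\tfrac{33}{32}+e^{1.62}\Big(\tfrac1{16}+\tfrac{31}{16}\Phi(-1.8)\Big)<1.6997.\qquad\square$$

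The following lemma limits how fast anything can change within a family.

**Lemma 3** *Let $h\ge1$ be an integer and $q:=e^{7h}$. With probability at least $1-3e^{-hn}$, every member $Y$ present in one of the steps $0,\dots,h\mu n$ and every ancestor $Z$ of $Y$ in the family satisfy*

$$\sigma_X/q\le\sigma_Y\le q\sigma_X,\qquad|x_Y-x_X|\le qs_X|x_X|,\qquad|x_Y|\ge|x_Z|/q,\tag{4}$$

*and consequently*

$$s_Y\le q^2s_X,\qquad 1/s_Y\le q/s_X+q^2,\qquad s_Z\ge s_Y/q^3.\tag{5}$$

**Proof:** Apply Lemma 1 to the weights $2^{\text{depth}}$ with $\gamma=3$. Since $2^{6hn}\ge e^{hn}e^{3hn}$, all depths are below $6hn$ except with probability $e^{-hn}$. Then all strengths are within a factor $2^{6h}\le q$ of $\sigma_X$.

Let $\bar\sigma:=2^{6h}\sigma_X$, and take a $1/2$-net of the unit sphere with at most $5^n$ points. For each $\tau$ in the net, use the weights $\exp(\langle\tau,x_Y-x_X\rangle/\bar\sigma)$, cut at members of strength above $\bar\sigma$. We may take $\gamma=2>\sqrt e$. If $|x_Y-x_X|\ge10hn\bar\sigma$ and no cut occurred, then one of the weights of $Y$ is at least $e^{5hn}$. This has probability at most $5^ne^{-3hn}\le e^{-hn}$. Since $10h2^{6h}\le q$, the second inequality follows.

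Finally, consider $X$ and each member at the time it enters the population. These are at most $1+2h\mu n\le e^{2hn}$ individuals $Z$. In the family of each, use the weights $(|x_Z|/|x_Y|)^{n-2}$, for which $\gamma=1$ by Lemma 2(a). A violation of the third inequality gives a weight of at least $q^{n-2}\ge e^{4hn}$. This has probability at most $e^{-3hn}$ for each $Z$. □

The last two tools use that a worst individual is deleted. The first is a tail bound for the takeover time, a notion also used in [11, 17].

**Lemma 4** *Let $p\in(0,1]$ and $m\in\mathbb N$. With probability at most $\mu e^{-pm/(2\mu)}$, both of the following happen:*

- *every member in $P_t,\dots,P_{t+m-1}$ has probability at least $p$ of being strictly improved by a mutation;*
- *$P_{t+m}$ contains an individual worse than $X$.*

**Proof:** Let $E_k$ be this event with $k$ in place of $m$, so that $E_{k+1}\subseteq E_k$. Let $N_k$ count the members in $P_{t+k}$ that are at least as good as $X$. On $E_k$, no such member has been deleted, and none is deleted in the next step. If the condition on the improvement probabilities holds in $P_{t+k}$, then $N_k$ grows with probability at least $pN_k/\mu$. Otherwise $E_{k+1}$ fails. Growth lowers $1/N_k$ by at least $1/(2N_k^2)$, so

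$$\mathsf E[\mathbb 1_{E_{k+1}}/N_{k+1}]\le\Big(1-\frac p{2\mu}\Big)\mathsf E[\mathbb 1_{E_k}/N_k].$$

The claim follows from $N_0=1$ and $N_m\le\mu$. □

As a result, the whole population must keep up with the best member of any living family.

**Lemma 5** *Let $\lambda,v,\delta\in(0,1]$ be constants, and let $\varphi$ be a strictly increasing transformation of $f$, fixed at time $t$. Call an individual with search point $x$ and strength $\sigma$* active *if*

$$\mathsf E\big[1-e^{-\lambda(\varphi(x)-\varphi(x+\sigma z))^+}\big]\ge\lambda v.$$

*Then w.h.p. the following holds for all $k\in[\delta\mu n,12\mu n]$. If all members in $P_t,\dots,P_{t+k}$ are active and $P_{t+k}$ contains a member, then every $Y\in P_{t+k}$ satisfies*

$$\varphi(x_X)-\varphi(x_Y)\ge vk/\mu-3\delta n .$$

**Proof:** Let $\zeta$ be the first $k$ for which $P_{t+k}$ contains no member or an inactive member. For $k<\zeta$, let $B_k$ be the largest value of $\varphi(x_X)-\varphi(x_Y)$ among the members $Y\in P_{t+k}$. A best member can be deleted only if all members are tied. So deletion does not lower this maximum while the family is alive.

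A best member is selected with probability at least $1/\mu$, and $e^{\lambda v/\mu}(1-\lambda v/\mu)\le1$. Hence $\mathbb 1_{\{k<\zeta\}}e^{\lambda(vk/\mu-B_k)}$ is a supermartingale. Except with probability $e^{-\lambda\delta n}$, we obtain $B_k\ge vk/\mu-\delta n$ for all $k<\zeta$.

An active individual is strictly improved with probability at least $\lambda v$. Put $m:=\lceil\delta\mu n\rceil$, and apply Lemma 4 to a best member at each time of the epoch. Except with probability $12\mu^2ne^{-\lambda v\delta n/2}$, for all $k<\zeta$ with $m\le k\le12\mu n$, every $Y\in P_{t+k}$ has $\varphi(x_X)-\varphi(x_Y)\ge B_{k-m}$. For large $n$ we have $vm/\mu\le2\delta n$, which finishes the proof. □

## 4 Lower Bounds on the Runtime

The first bound does not depend on the fitness function, the adaptation or the replacement rule.

**Theorem 1** *Let $n\ge3$ and let $\mu\ge1$ be arbitrary. Consider any algorithm that in each step selects one of its $\mu$ points uniformly, creates a mutant by adding a vector that is isotropic given the history and the selection, and discards any one of the $\mu+1$ points. Then for all $t\ge0$,*

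$$\mathsf P\{T_\varepsilon\le t\}\le\mu\,e^{t/\mu}\varepsilon^{n-2},\qquad \mathsf E[T_\varepsilon]\ge\mu\big((n-2)\ln(1/\varepsilon)-\ln\mu-1\big).$$

**Proof:** The proof of Lemma 1 applies to such algorithms. In the family of each initial individual $X$, use the weights $(|x_X|/|x_Y|)^{n-2}$, with $\gamma=1$ by Lemma 2(a). A point within distance $\varepsilon d_0$ of the optimum has weight at least $\varepsilon^{2-n}$. A union bound over the $\mu$ families gives the first claim.

Write this bound as $e^{(t-t^*)/\mu}$ with $t^*:=\mu((n-2)\ln(1/\varepsilon)-\ln\mu)$. If $t^*>0$, then $\mathsf E[T_\varepsilon]\ge\int_0^{t^*}(1-e^{(t-t^*)/\mu})\,dt\ge t^*-\mu$. Otherwise the claim is trivial. □

The leading constant cannot be improved.

**Theorem 2** *Consider the (μ+1) ES on* SPHERE *with the 1/5-rule replaced by the idealized choice $\sigma=\sqrt2\,|x|/n$. If $\mu,n\to\infty$ with $\ln\mu=o(n)$, then*

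$$\mathsf E[T_\varepsilon]=(1+o(1))\,\mu n\ln(1/\varepsilon),$$

*uniformly in $\varepsilon\le1/2$ and in the initial population.*

**Proof:** Theorem 1 gives the lower bound. For the upper bound we compare with a branching random walk, as is customary for particle systems with selection [2, 5].

Call $n\ln(d_0/|x|)$ the *height* of $x$. By symmetry, a mutation changes the height by an independent copy of

$$J_n=-\tfrac n2\ln\big(1+2\sqrt2\,z_1/n+2|z|^2/n^2\big).$$

As $n\to\infty$, $J_n$ converges in distribution to a normal variable $J$ with mean $-1$ and variance 2.

Given the rank of the parent and the increment, a step is a monotone map of the sorted vector of heights. Fix an integer $L$. At the start of each block of $L\mu$ steps, compare with the process in which all heights except one maximal one are lowered to $-\infty$. The gains of the maximal height in successive blocks are then bounded below by independent copies of a variable $M_{\mu,n}\ge0$. This variable is the maximum after $L\mu$ steps from $(0,-\infty,\dots,-\infty)$.

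While the comparison process has $i<\mu$ finite heights, none of them is deleted. The next finite height appears after a geometric waiting time with parameter $i/\mu$, and its parent is uniform among the $i$. Measure time in units of $\mu$ steps and let $\mu,n\to\infty$. Any fixed number of waiting times, parents and increments then converge in distribution to those of the following process: immobile, immortal particles give birth at rate 1, and children are displaced by independent copies of $J$. Almost surely, this process has finitely many births before time $L$ and none at time $L$. So $M_{\mu,n}$ converges in distribution to its maximum $M(L)$ at time $L$.

We use the Hammersley–Kingman–Biggins theorem ([3]; [15, Chapter 1]). Consider a supercritical branching random walk that never dies out. Suppose that $\psi(\theta):=\ln\mathsf E\sum e^{\theta\cdot\text{position}}$, with the sum over the first generation, is finite for all $\theta\ge0$. Then the maximum in generation $L$, divided by $L$, converges almost surely to $\inf_{\theta>0}\psi(\theta)/\theta$.

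For our process at integer times, $\psi(\theta)=\mathsf Ee^{\theta J}=e^{\theta^2-\theta}$. The infimum equals 1, since $\theta^2-\theta\ge\ln\theta$ with equality at $\theta=1$.

Let $\delta\in(0,1/2)$. For large $L$ we have $\mathsf E\min\{M(L),L\}\ge(1-\delta)L$. Thus $\mathsf E\min\{M_{\mu,n},L\}\ge(1-2\delta)L$ for large $\mu$ and $n$. Wald's identity for the truncated gains yields $\mathsf E[T_\varepsilon]\le\mu(n\ln(1/\varepsilon)+L)/(1-2\delta)$. □

We return to the 1/5-rule, and show that both too small and too large initial strengths cost time.

**Theorem 3** *There is a constant $\Lambda_0$ such that the (μ+1) ES on $f\in\mathcal F_\kappa$, started with $\mu$ copies of one individual and with $\Lambda\ge\Lambda_0$, satisfies*

$$\mathsf P\{T_{1/2}\le\lfloor\Lambda/14\rfloor\mu n\}\le4\mu e^{-n/10}.$$

**Proof:** Let $h:=\lfloor\Lambda/14\rfloor$, so that $q=e^{7h}\le e^{\Lambda/2}$. Except with probability $3\mu e^{-n}$, (4) holds in all $\mu$ families.

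If the initial normalized strength is $e^{-\Lambda}$, then all points stay within distance $e^{-\Lambda/2}d_0<d_0/2$ of the initial point.

Suppose it is $e^\Lambda$. By (2), all individuals in the populations have $|x|\le\sqrt\kappa\,d_0$. So all selected individuals have normalized strength at least $s^*:=e^{\Lambda/2}/\sqrt\kappa$. Use the weights $(d_0/|x_Y|)^{(n-2)/2}$, cut at members with $s_Y<s^*$. By Lemma 2(b) we may take $\gamma=14(s^*)^{-1/4}$, and $\gamma h\le1/10$ if $\Lambda_0$ is large. Halving the distance gives a weight of at least $2^{n/3}\ge e^{n/5}$. By Lemma 1, this has probability at most $e^{-n/10}$ per family. □

## 5 Upper Bound on the Runtime and the Diversity

**Theorem 4** *For every $\kappa\ge1$ there are constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $1\le\mu\le e^{cn}$ and $f\in\mathcal F_\kappa$, and start the (μ+1) ES with an arbitrary population.*

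1. *For all $\varepsilon\in(0,1)$ and $u\ge1$, with probability at least $1-e^{-un}$,*
$$D_t\le\varepsilon d_0\quad\text{for all }t\ge C\mu n\big(\ln(1/\varepsilon)+\Lambda+u\big).$$
2. *For each $t\ge C\mu n(\Lambda+1)$, with probability at least $1-e^{-cn}$, all $Y\in P_t$ have $1/C\le s_Y\le C$.*
3. *On* SPHERE*, for each such $t$ and $1\le u\le cn$, with probability at least $1-3e^{-u}$,*
$$D_t/d_t\le1+C(\ln\mu+u)/n.$$

For $\kappa=1$, $\mu=\mathrm{poly}(n)$, $\Lambda=O(1)$ and $\varepsilon=1/2$, this contains all four claims of [11, Theorem 3]. For the bandwidth, take $u=\sqrt n$ and a union bound over the steps.

As in the analyses of the (1+1) ES [1, 13], we combine the error with a penalty for a wrong mutation strength. For constants $0<a<1<A$ and $\nu\ge2$, let

$$\Pi(Y):=\max\{1,\ a/s_Y,\ s_Y/A\},\qquad\Psi(Y):=\sqrt{f(x_Y)}\;\Pi(Y)^\nu .$$

The key fact is that one epoch lowers this potential on *every* surviving line. We state it now and prove it after deducing the theorem.

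**Lemma 6** *There are constants $a,A,\nu$ as above, $\rho\in(0,1)$ and $H>0$ such that the following holds for every $X\in P_t$.*

*(a) W.h.p., every survivor $Y$ of $X$ satisfies $\Psi(Y)\le\rho\Psi(X)$, and also $\Pi(Y)=1$ or $\Pi(Y)\le\rho\Pi(X)$.*

*(b) For every integer $h\ge1$, with probability at least $1-3e^{-hn}$, all members $Y$ present in the steps $0,\dots,h\mu n$ satisfy $\Psi(Y)\le e^{Hh}\Psi(X)$ and $\Pi(Y)\le e^{Hh}\Pi(X)$.*

**Proof of Theorem 4:** In an infinite run, some epochs will fail. We absorb them by exponential moments, in the manner of Hajek [7].

Fix $S\subseteq P_t$. Let $\Psi_j$ and $\Pi_j$ be the maxima of $\Psi$ and $\Pi$ over the descendants of $S$ in $P_{t+12\mu nj}$, or 0 if there are none. Let $R$ denote either $\Psi_{j+1}/\Psi_j$ or $\mathbb 1_{\{\Pi_{j+1}>1\}}\Pi_{j+1}/\Pi_j$, where $0/0:=0$. Condition on the history up to time $t+12\mu nj$, and apply Lemma 6 to the at most $\mu$ descendants. There is a constant $c_1\in(0,1]$ such that, for all small enough $c$ and large $n$,

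$$\mathsf P\{R>\rho\}\le e^{-c_1n},\qquad\mathsf P\{R>e^{Hh}\}\le3\mu e^{-hn}\le e^{-hn/2}\quad(h\ge12).$$

With $\theta:=c_1/(24H)$, it follows that

$$\mathsf E[R^{\theta n}]\le\rho^{\theta n}+e^{-c_1n/2}+\sum_{h\ge12}e^{(h+1)n/24-hn/2}\le e^{-c_2n}\tag{6}$$

for a constant $c_2>0$. Decreasing $c$ later does not affect $c_1$ or $c_2$. Iterating (6) and applying Markov's inequality gives

$$\mathsf P\{\Psi_j\ge r\Psi_0\}\le r^{-\theta n}e^{-c_2nj}\quad\text{for all }r>0.\tag{7}$$

*First claim.* All initial individuals have $\Pi\le e^\Lambda$. Let $X^*$ be one of smallest $f$-value $f^*$. By (2), $f^*\le\kappa d_0^2$.

Apply (7) with $S=\{X^*\}$ and $r=e^{-\nu\Lambda}$. For a suitable integer $j_1$ with $u\le j_1=O(\Lambda+u)$, except with probability $e^{-2un}$, all descendants of $X^*$ at time $t_1:=12\mu nj_1$ have $f$-value below $f^*$. The descendant that retains the search point of $X^*$ has then been deleted. It was a worst individual at that moment, so all of $P_{t_1}$ has $f$-value at most $f^*$.

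By Lemma 6(b) with $h=12j_1$, all of $P_{t_1}$ has $\Pi\le e^{\Lambda+12Hj_1}$, except with probability $3\mu e^{-12j_1n}\le e^{-2un}$. Thus $\Psi\le d_0e^{O(\Lambda+u)}$ on $P_{t_1}$.

Now apply (7) with $S=P_{t_1}$. After $O(\ln(1/\varepsilon)+\Lambda+u)$ further epochs, all individuals have $\sqrt f\le\Psi\le\varepsilon d_0$, except with probability $e^{-2un}$. The largest $f$-value never increases, and $|x|\le\sqrt{f(x)}$. Since $3e^{-2un}\le e^{-un}$, the claim follows.

*Second claim.* Take $S=P_0$ and $m_j:=\mathsf E[\Pi_j^{\theta n}\mathbb 1_{\{\Pi_j>1\}}]$. By (6), $m_{j+1}\le e^{-c_2n}(1+m_j)$. So for $j\ge1+\theta\Lambda/c_2$,

$$\mathsf P\{\Pi_j>1\}\le m_j\le2e^{-c_2n}+e^{\theta\Lambda n-c_2nj}\le3e^{-c_2n}.$$

If $C$ is large, this applies to $j:=\lfloor t/(12\mu n)\rfloor-1$. Apply Lemma 6(b) with $h=24$ to all of $P_{12\mu nj}$. For small $c$, we obtain with probability at least $1-e^{-cn}$ that

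$$\Pi\le e^{24H}\ \text{ on all of }P_{t-12\mu n},\dots,P_t.\tag{8}$$

This proves the claim.

*Third claim.* Under (8), Lemma 2(c) bounds all improvement probabilities in these populations below by a constant $p$. Let $m:=\lceil2\mu(\ln\mu+u)/p\rceil$, which is at most $12\mu n$ if $c\le p$. Apply Lemma 4 to a best individual of $P_{t-m}$. It gives $D_t\le d_{t-m}$, except with probability $e^{-u}+e^{-cn}\le2e^{-u}$. Theorem 1, applied from time $t-m$, gives

$$\ln\frac{d_{t-m}}{d_t}\le\frac{m/\mu+\ln\mu+u}{n-2}$$

except with probability $e^{-u}$. The right-hand side is $O((\ln\mu+u)/n)$ and in particular bounded, so the claim follows. □

It remains to prove Lemma 6. Let $Q:=e^{84}$ be the value of $q$ in Lemma 3 for one epoch. The next lemma shows that the 1/5-rule works in spite of selection.

**Lemma 7** *There are constants $0<a_0<1<A_0$ such that for every $X\in P_t$, w.h.p., the following holds for all survivors $Y$ of $X$.*

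*(a) If $s_X\le a_0$, then $\sigma_Y\ge2\sigma_X$ and $|x_Y|\le1.1|x_X|$.*

*(b) If all ancestors $Z$ of $Y$ in the family have $s_Z\ge A_0$, then $\sigma_Y\le\sigma_X/2$ and $|x_Y|\ge|x_X|/1.1$.*

**Proof:** Use the weights $4^{-\text{depth}}$ with $\gamma=-1/2$. A survivor of depth below $3n$ has weight at least $4^{-3n}\ge e^ne^{-6n}$. So w.h.p. the line of every survivor contains at least three adaptations.

Call an adaptation *complete* if it is not the first on its line. It then depends only on mutations made during the epoch. For the claims about $\sigma_Y$, it suffices to show that all complete adaptations on the line of $Y$ go in the right direction.

(a) Let $a_0:=\eta/(\kappa Q)$ and $G:=|\nabla f(x_X)|\ge2|x_X|$. Call an individual *regular* if it satisfies the two hypotheses of Lemma 2(d) with this $G$. By (4), w.h.p. every member $Y$ present during the epoch has

$$|x_Y-x_X|\le\eta|x_X|/\kappa,\qquad\kappa n\sigma_Y\le\eta|x_X|.$$

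Then $|x_Y|\le1.1|x_X|$. Since $\nabla f$ is $2\kappa$-Lipschitz, all these members are regular.

Consider any member $V$ that is created by an adaptation during the epoch and enters the population. Its counters are 0. Condition on the history up to that time, and put $\varphi:=f/(\sigma_VG)$. The family of $V$ has the following three properties w.h.p., where steps and depths are counted from $V$.

(i) The conclusion of Lemma 5 holds with $\lambda=0.01$, $v=0.395$ and $\delta=10^{-4}$. Note that every regular individual of strength $\sigma\ge\sigma_V$ is active. Indeed, its gain in $\varphi$ is $(\sigma/\sigma_V)U$ with $U$ as in Lemma 2(d).

(ii) No member of depth $n-1$ is present in a step $k\le\mu n/10$. This follows from Lemma 1 with the weights $2^{\text{depth}}$ and $\gamma=3$, because $\ln2>0.3$.

(iii) Define the weights

$$w(Z):=2^{\,b_Z-4g_Z}\exp\big(1.8(\varphi(x_V)-\varphi(x_Z))\big),$$

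cut at irregular members and at depth $n-1$. Then, for all $k$, every member present in step $k$ has weight below $\exp(0.0002n+0.7k/\mu)$.

To verify (iii), let a regular member $Z$ of depth below $n-1$ be selected. It has strength $\sigma_V$, and its successors have total weight $w(Z)\,\omega(U)(1+e^{1.8U})$. By Lemma 2(d), Lemma 1 applies with $\gamma=0.7$.

Each step creates at most two candidates for $V$. So w.h.p. all members are regular and (i)–(iii) hold for every $V$. Assume this, and suppose that some complete adaptation during the epoch halves the strength. Take the earliest one, and let $Z$ be the individual selected in that step. Let $V$ be the ancestor of $Z$ created by the preceding adaptation on its line, so that $Z$ has depth $n-1$ below $V$. Say that the halving occurs $k+1$ steps after the creation of $V$.

All adaptations below $V$ are complete as adaptations in the family of $X$. By our choice, none of them halved the strength during the first $k$ steps. So all members of the family of $V$ up to then are active. By (ii), $k/\mu>n/10$. As $Z$ is in the population after these $k$ steps, (i) gives

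$$\varphi(x_V)-\varphi(x_Z)\ge0.395k/\mu-0.0003n\ge0.39k/\mu.$$

The halving requires $5g_Z\le n-1$, so $b_Z-4g_Z=n-1-5g_Z\ge0$. Therefore

$$w(Z)\ge\exp(0.702k/\mu)\ge\exp(0.0002n+0.7k/\mu),$$

which contradicts (iii). Hence all complete adaptations double the strength.

(b) Choose $A_0$ so large that $3\kappa A_0^{-1/2}\le e^{-125}/2$ and $14A_0^{-1/4}\le1/1200$. We use two systems of weights, both cut at members of normalized strength below $A_0$.

The first is $e^{125N(Y)}$, where $N(Y)$ counts the successes on the line of $Y$. By Lemma 2(b) we may take $\gamma=2$. If $N(Y)\ge n/5$, the weight is at least $e^ne^{24n}$. So w.h.p. every survivor as in (b) has fewer than $n/5$ successes on its entire line. All complete adaptations on that line then halve the strength.

The second is $(|x_X|/|x_Y|)^{(n-2)/2}$, with $\gamma=1/1200$ by Lemma 2(b). If $|x_Y|<|x_X|/1.1$, the weight is at least $1.1^{n/3}\ge e^{0.02n}e^{0.01n}$. By Lemma 1, w.h.p. this does not happen during the epoch. □

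**Proof of Lemma 6:** Choose the constants in the following order:

- $1/a:=Q/a_0+Q^2$ and $A:=Q^3A_0$;
- $\nu\ge2$ such that $1.1\sqrt\kappa\cdot0.55^\nu\le3/4$;
- $A_1\ge A$ such that $\sqrt\kappa(1+Qs)\le\frac34(s/A)^2$ for all $s\ge A_1$.

(a) W.h.p., Lemma 7 holds, and so do (4) and (5) with $q=Q$. We distinguish cases according to the normalized strength of the survivor $Y$.

*Case $s_Y<a$.* By (5), $s_X\le a_0$. Lemma 7(a) gives $\Pi(Y)=a/s_Y\le0.55\,a/s_X\le0.55\,\Pi(X)$. Together with (2), it also gives $\sqrt{f(x_Y)}\le1.1\sqrt{\kappa f(x_X)}$. So $\Psi(Y)\le\frac34\Psi(X)$.

*Case $s_Y>A$.* By (5), all ancestors of $Y$ have normalized strength at least $A_0$. Lemma 7(b) gives $\Pi(Y)/\Pi(X)\le s_Y/s_X\le0.55$ and

$$\frac{\Psi(Y)}{\Psi(X)}\le\sqrt\kappa\Big(\frac{\sigma_Y}{\sigma_X}\Big)^{\nu}\Big(\frac{|x_X|}{|x_Y|}\Big)^{\nu-1}\le\sqrt\kappa\cdot0.55^\nu\le\frac34 .$$

*Case $a\le s_Y\le A$.* Here $\Pi(Y)=1$, and $s_X\ge a/Q^2$ by (5). If $s_X\ge A_1$, then (2) and (4) yield

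$$\Psi(Y)\le\sqrt\kappa(1+Qs_X)\sqrt{f(x_X)}\le\tfrac34\Psi(X).$$

Otherwise $s_X\in[a/Q^2,A_1]$. By (5), all members present during the epoch then have normalized strength in a constant interval $[s_-,s_+]$ with $s_->0$. By Lemma 2(c), they are active for $\varphi=n\ln f$, $\lambda=1$ and $v=p(1-e^{-2s_-/\kappa})$. Lemma 5 with $\delta=v$ and $k=12\mu n$ shows that w.h.p. all survivors have $f(x_Y)\le e^{-9v}f(x_X)$.

Thus (a) holds with $\rho:=\max\{3/4,e^{-4v}\}$.

(b) Assume (4) and (5) with $q=e^{7h}$. Then $\Pi(Y)\le2q^2\Pi(X)$. Put

$$M(Y):=|x_Y|\,\Pi(Y)=\max\Big\{|x_Y|,\ \frac{a|x_Y|^2}{n\sigma_Y},\ \frac{n\sigma_Y}A\Big\}.$$

We have $n\sigma_X\le AM(X)$ and $|x_Y|\le|x_X|+qn\sigma_X$. So the first term is at most $2AqM(X)$, and the third is at most $qM(X)$. The second is at most

$$2aq\Big(\frac{|x_X|^2}{n\sigma_X}+q^2n\sigma_X\Big)\le4Aq^3M(X).$$

By (2), $\Psi(Y)\le4\sqrt\kappa\,Aq^3(2q^2)^{\nu-1}\Psi(X)$. Both factors are at most $e^{Hh}$ for a suitable constant $H$. □

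Together, the upper and lower bounds determine the runtime.

**Corollary 1** *Under the assumptions of Theorem 4, with $c\le1/20$, almost surely*

$$-\frac1{\mu(n-2)}\le\liminf_{t\to\infty}\frac{\ln d_t}t\le\limsup_{t\to\infty}\frac{\ln D_t}t\le-\frac1{2C\mu n}.$$

*If the initial population consists of $\mu$ copies of $(x_0,\sigma_0,0,0)$, then for all $\sigma_0>0$ and $\varepsilon\le1/2$,*

$$T_\varepsilon=\Theta\left(\mu n\left(\ln\frac1\varepsilon+\left|\ln\frac{n\sigma_0}{|x_0|}\right|\right)\right),$$

*both in expectation and with probability $1-e^{-\Omega(n)}$.*

**Proof:** The rates follow from the Borel–Cantelli lemma. For the lower one, use Theorem 1 with $\varepsilon=\exp(-(1+\delta)t/(\mu(n-2)))$ for $t=1,2,\dots$ and any $\delta>0$. For the upper one, use the first claim of Theorem 4 with $\varepsilon=e^{-u}$ for $u=1,2,\dots$

The upper bound on $T_\varepsilon$ is that claim with $u=1$, and integrating over $u$ bounds the expectation. By Theorem 1, $T_\varepsilon>\frac12\mu n\ln(1/\varepsilon)$ except with probability $4\mu2^{-n/2}$. If $\Lambda<\Lambda_0$, this already has the claimed order. Otherwise, combine it with Theorem 3 and $T_\varepsilon\ge T_{1/2}$. □

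## 6 Discussion

Corollary 1 needs an exponential bound on $\mu$. Let $\mu\ge e^{4n}$ and $\sigma_0=|x_0|/\sqrt n$. The ball of radius $|x_0|/2$ around the optimum contains a cube of side $\sigma_0$. So a mutation of an initial individual hits the ball with probability at least $(2\pi)^{-n/2}e^{-9n/8}\ge e^{-3n}$. During the first $\mu/4$ steps, at least half of the population consists of initial individuals. Hence $T_{1/2}\le\mu$ with probability $1-o(1)$. We do not know whether the upper bound alone persists for such $\mu$.

The constants in Theorem 4, including $n_0$, are extremely large, and we have not tracked their dependence on $\kappa$. For the (1+1) ES, a linear dependence on $\kappa$ is known [8, 13]. Theorem 2 gives an exact constant, but for an idealized mutation strength. The exact speed under the 1/5-rule remains open.

The value 1/5 enters Lemma 7(a) quantitatively, through the inequality $0.7<1.8\cdot0.39$. We expect the theorem to hold for every success threshold below 1/2, but our weights do not prove this.

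## Conclusion

In high dimension and for populations of up to exponential size, the (μ+1) ES with 1/5-rule converges linearly from every initial population on well-conditioned strongly convex functions. Halving the error costs $\Theta(\mu n)$ steps in the long run, and so does each factor of two by which a common initial mutation strength is wrong. For large subexponential populations, the best leading constant under any isotropic adaptation is exactly 1.

The central step is that a line whose counters would wrongly shrink a small mutation strength cannot keep up with the best member of its own family, and is therefore deleted. The same comparison may be useful for other strategy parameters that are inherited under selection.
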